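# CHOOSING THE BEST FOREST BOUND FOR WEIGHTED NODE COVER

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusfield and Pitt showed that the node cover algorithm of Bar-Yehuda and Even builds a forest, and that the optimal cover of this forest is the lower bound behind its factor of two guarantee. The forest depends on the order in which edges are examined. We ask for the order that gives the largest bound. This turns out to be the problem of finding a maximum b-matching with bipartite support, which includes maximum matching, number partitioning and maximum cut.

An arbitrary order guarantees one half of the best bound, and standard linear programming rounding guarantees two thirds. We give a deterministic polynomial time algorithm that obtains four fifths, for all graphs and all positive integer weights. It rounds a linear program with at most one extra constraint per triangle, whose worst-case gap is exactly four fifths. We also classify every fixed finite set of permitted weights. The problem is polynomial if the set is contained in some $\{a,2a\}$, and otherwise it has no polynomial time approximation scheme unless P = NP. For unrestricted weights, any fixed ratio above 152/153 is NP-hard.

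## 1. Introduction

Factor two approximations for the weighted node cover (vertex cover) problem go back to Nemhauser and Trotter [NT] and Hochbaum [Ho], and Bar-Yehuda and Even [BE] achieved that factor in linear time. Every smaller constant is hard under the Unique Games Conjecture [KR], and a recent preprint [O] removes the conjecture from this statement.

Gusfield and Pitt [GP] explained the algorithm of [BE] as an implementation of a tree joining heuristic, their algorithm A′. Along with a node cover, A′ produces a forest whose own optimal cover weighs at least half as much. The forest is a sub-instance that is easy to solve and that certifies the quality of the answer.

Algorithm A′ leaves the order of the joins open, and the order matters. On a path of four unit weight nodes, starting with the middle edge certifies a lower bound of one, while starting with the two outer edges certifies two. Which order gives the best certificate, and can it be found? We have not seen this question asked. The best certificate never exceeds the linear programming bound, so the question concerns the reach of the combinatorial method. It also has a meaning apart from node cover. Each node of a network has a capacity and must act either as a sender or as a receiver, and the roles are to be assigned so that the total flow between neighbors is largest.

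Our answer has three parts. In section 2 we show that the best order is as good as the best of all forests, or even of all bipartite subgraphs. In section 3, the main part of the paper, we find in polynomial time an order that achieves four fifths of the best bound. In section 4 we show that, unless P = NP, the only finite weight sets allowing an exact algorithm, or even an approximation scheme, are those contained in some $\{a,2a\}$. We do not determine the exact approximation threshold for unrestricted weights; we place it between 4/5 and 152/153.

The best ratio we can extract from earlier methods is two thirds (section 2.2). The closest work in technique is that of Cornuéjols and Pulleyblank [CP], who used triangle constraints when all weights are equal; we compare the two approaches in section 3.4. The opposite objective, a spanning tree with the *lightest* optimal cover, is studied in [FM]. That problem is as hard to approximate as set cover, even with unit weights.

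### 1.1. Definitions

Let G be a simple graph with n nodes and m edges, in which each node v has a positive integer weight $w(v)$. Zero weights are allowed in intermediate graphs. For a subgraph S, let $\tau(S)$ be the least weight of a set of nodes that touches every edge of S.

**Definition:** The *forest bound* $\Phi(G)$ is the maximum of $\tau(F)$ over all forests F in G. The *best forest problem* is to find a forest attaining it.

**Definition:** A *packing* (fractional b-matching) gives each edge e a number $y_e\ge 0$, so that the sum over the edges at each node v, called the *load* of v, is at most $w(v)$. Its *value* is $|y|=\sum_e y_e$. Its *support* is the graph formed by the edges with $y_e>0$. A *forest packing* is a packing whose support is a forest.

If S contains the support of y, then $|y|\le\tau(S)$. If S is bipartite, then by the König–Egerváry theorem some integer packing on S has value $\tau(S)$; see [Sc].

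## 2. Forests, Packings and Executions

We state A′ in the bookkeeping form of [BE]. Its equivalence with the tree joining form is shown in section 3.1 of [GP].

**Algorithm A′**

```
0) Make each node v a root, with t(v) = w(v). Let S have no edges.
1) Choose an edge of G joining two roots. If there is none, stop.
2) Name its ends x and z so that t(x) <= t(z), breaking ties at will.
   Add the edge to S, make x a child of z, and subtract t(x) from t(z).
   Go to 1).
```

The graph S is a forest, and the amounts subtracted form a packing on S. At termination the non-roots form a node cover of G of weight at most $2\tau(S)$ [GP].

**Lemma 1:** Let x be a leaf of G with neighbor z, and let $\rho=\min[w(x),w(z)]$. Form G′ by deleting x and reducing $w(z)$ by $\rho$. Then $\tau(G)=\rho+\tau(G')$ and $\Phi(G)=\rho+\Phi(G')$.

**Proof:** A cover of G′ that contains z covers G, where it costs $\rho$ more. A cover that omits z can be completed by the cheaper of x and z. Conversely, a cover of G contains x or z, so passing to G′ saves at least $\rho$. For the second equation, note that the edge xz can be added to any forest of G, and apply the first equation to the forests containing it. □

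**Theorem 1:** The following three numbers are equal: the largest $\tau(S)$ over all executions of A′; the forest bound $\Phi(G)$; and the largest value of a packing with bipartite support. From any packing y with bipartite support, an execution with $\tau(S)\ge|y|$ can be found in polynomial time.

**Proof:** The first number is at most the second by definition, and the second is at most the third by the König–Egerváry theorem. It remains to prove the last sentence.

While the support of y contains a cycle, which must be even, alternately add and subtract equal amounts around the cycle until an edge vanishes. This ends with a forest F such that $\tau(F)\ge|y|$.

Now run A′, always choosing a pendant edge of the subforest of F induced by the current roots. By lemma 1, applied with the weights t, each step reduces the weight of the optimal cover of this subforest by exactly the amount subtracted. (If the neighbor of the leaf becomes the child, then lemma 1 gives that neighbor weight zero, which has the same effect as deleting it.) When the subforest has no edges left, the amounts subtracted total $\tau(F)$. Hence $\tau(S)\ge\tau(F)$, however the execution is completed. □

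### 2.1. Specializations

With unit weights, $\Phi(G)$ is the size of a maximum matching of G. If G is complete, theorem 1 shows that $\Phi(G)$ is the largest possible weight of the lighter side in a partition of the nodes into two sets, so we obtain the number partitioning problem. Maximum cut appears in section 4.

### 2.2. What do familiar methods achieve?

Every execution of A′ has $\tau(S)\ge\tau(G)/2\ge\Phi(G)/2$, and the four node path shows that this is tight.

Theorem 1 also expresses $\Phi(G)$ as the maximum, over node sets X, of the optimal cover weight of the edges leaving X. This function of X is symmetric and submodular (see [ST] for unit weights; integer weights follow by duplicating nodes). The general method for such functions [FMV] again gives one half.

Linear programming does better. A basic packing of maximum value has at most one cycle in each component of its support, and that cycle is odd [Sc]. Deleting the lightest edge of each cycle keeps two thirds of the value. No rounding can always keep more, since the unit triangle has a packing of value 3/2 and a forest bound of one.

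Only triangles force a loss above one fifth in this procedure. We cannot simply optimize over packings with no triangle in their support, because the reductions of section 4 apply to that problem as well. Instead we will allow a triangle whenever there is enough value around it to pay for breaking it.

## 3. A Four-Fifths Approximation

Fix a packing y and a triangle T of G. Let $y(T)$ be the total on the three edges of T, and let $\mu(T)$ be the least of the three edge values. For a node v of T, let $u_v(T)$ be the total on the two edges of T at v. Put

$$s_v(T)=w(v)-u_v(T),\qquad s(T)=\sum_{v\in T}s_v(T)=\sum_{v\in T}w(v)-2y(T).$$

Let $\mathrm{out}(T)$ be the total on the edges with exactly one end in T. Let $\sigma(T)$ be the total unused weight (weight minus load) of the nodes of T. Then

$$s(T)=\mathrm{out}(T)+\sigma(T).$$

**Definition:** T is *safe* if $s(T)\ge2\mu(T)$. A packing is *safe* if every triangle is safe.

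The safety of T depends only on the values of its own edges, and a triangle not contained in the support is always safe. To see the purpose of the definition, suppose that $\sigma(T)=0$. Deleting the lightest edge of a safe triangle costs $\mu(T)$, while the triangle carries at least $3\mu(T)$ and the edges leaving it carry at least $2\mu(T)$. The loss is at most one fifth of this total.

Two obstacles remain. The safe packings do not form a convex set, and several triangles may try to charge the same edge. We meet the first with a linear constraint that implies safety, and the second by moving the triangles apart.

**Definition:** A triangle is *constrained* if each of its three weights is less than the sum of the other two. Name its nodes a, b, c so that $w(a)\ge w(b)\ge w(c)$, and define $p\ge q\ge r>0$ by

$$w(a)=p+q,\qquad w(b)=p+r,\qquad w(c)=q+r.$$

A packing is *feasible* if every constrained triangle satisfies

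$$\Delta(T):=r\,s_a+q\,s_b+(q+r)\,s_c-2qr\ \ge\ 0. \qquad (*)$$

A constrained triangle is *tight* if it lies in the support and $\Delta(T)=0$.

**Algorithm B**

```
0) Find a feasible packing y of maximum value by linear programming.
1) Keeping y safe and its value fixed, make the triangles of the
   support edge-disjoint (lemma 4).
2) Under the same conditions, separate the triangles into groups of
   at most two, with no support edge between groups (lemmas 5 and 6).
3) Break the remaining cycles as in the proof of theorem 2.
4) Output the support F, and the execution of A′ given by theorem 1.
```

### 3.1. The triangle constraints

We have $2y_{bc}=u_b+u_c-u_a$, and similarly for the other two edges. So in a constrained triangle

$$
\begin{aligned}
2y_{bc}&=2r+s_a-s_b-s_c,\\
2y_{ac}&=2q+s_b-s_a-s_c,\\
2y_{ab}&=2p+s_c-s_a-s_b.
\end{aligned}\qquad(1)
$$

**Lemma 2:** A constrained triangle with an edge of value zero satisfies (∗). In particular, every forest packing is feasible. Further, every feasible packing is safe.

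**Proof:** Use (1). If $y_{bc}=0$, then $s_b+s_c\ge2r$. If $y_{ac}=0$, then $s_a+s_c\ge2q$. If $y_{ab}=0$, then $s_a+s_b\ge2p\ge2q$. Each of these gives (∗).

Now let y be feasible. For a constrained triangle, (1) gives

$$(q+r)\,s(T)-2(r\,y_{ac}+q\,y_{bc})=2\Delta(T)\ge0,$$

so $s(T)\ge2\mu(T)$. In any other triangle the nodes can be named so that $w(a)\ge w(b)+w(c)$. Then $s(T)\ge s_a\ge u_b+u_c-u_a=2y_{bc}\ge 2\mu(T)$. □

There may be on the order of $n^3$ constraints, but those that are tight at one time can hardly overlap.

**Lemma 3:** If two tight triangles share an edge, then their five edges form an entire component of the support.

**Proof:** Consider one tight triangle. Substituting $2qr=r\,s_a+q\,s_b+(q+r)s_c$ in (1), and using $p\ge q$, we get

$$
\begin{aligned}
2q\,y_{bc}&=(q+r)s_a+r\,s_c,\\
2r\,y_{ac}&=(q+r)s_b+q\,s_c,\\
2r\,y_{ab}&\ge(q-r)s_b+(q+2r)s_c.
\end{aligned}
$$

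All three edges are positive, so

$$s_a\le\frac{2q}{q+r}\,y_{bc},\qquad s_b\le\frac{2r}{q+r}\,y_{ac},\qquad s_c<\frac{2r}{q+r}\,y_{ab},$$

and the first two inequalities are strict if $s_c>0$. The product of any two of the three coefficients is at most $4qr/(q+r)^2\le1$. Hence, for any ordering x, x′, z of the nodes,

$$s_x\,s_{x'}\le y_{xz}\,y_{x'z},\qquad(2)$$

and equality requires $z=c$ and $s_z=0$.

Now let $T=xx'z$ and $T'=xx'z'$ both be tight. The edges xz′ and x′z′ lie outside T, so

$$y_{xz'}\,y_{x'z'}\ \le\ s_x(T)\,s_{x'}(T)\ \le\ y_{xz}\,y_{x'z}.$$

The same chain holds with T and T′ exchanged, so equality holds throughout. Thus $s_x(T)=y_{xz'}$, $s_{x'}(T)=y_{x'z'}$, and $s_z(T)=s_{z'}(T')=0$. None of the four nodes has room for another edge of the support. □

### 3.2. Separating the triangles

**Definition:** Let K be a component of the support. A *shift* on K is a nonzero vector d on the edges of K whose entries sum to zero at every node. To *follow* d is to replace y by $y+\lambda d$, with $\lambda$ increasing from zero.

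Following a shift preserves every load, and hence the value. Every shift has a negative entry, so some edge eventually vanishes, and we never go beyond that point. Moves of this kind are standard, for example in pipage rounding [AS]. Our task is to choose them so that safety is preserved.

Let $\gamma$ be the number of edges of K minus the number of nodes plus one. This is the dimension of the mod 2 cycle space of K. The shifts on K, together with zero, form a real vector space of dimension at least $\gamma-1$. So, given k affine functions of the edge values, we have two facts.

1. If $k<\gamma-1$, some shift keeps all k functions constant.
2. If $1\le k\le\gamma-1$, some shift keeps all but a designated one constant, and does not decrease that one. (Impose $k-1$ equations, and then choose the sign.)

**Lemma 4:** A feasible packing can be converted into a safe packing of the same value in which the triangles of the support are edge-disjoint.

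**Proof:** In a first stage we keep y feasible. By lemma 2, only the triangles of the support need attention. Suppose some component K contains more than one pair of triangles sharing an edge. Then K is not the five edge graph of lemma 3, so its tight triangles are edge-disjoint. Let k be their number.

If $k<\gamma-1$, follow a shift that keeps them tight, until an edge vanishes or another triangle becomes tight.

Otherwise $\gamma\le k+1$. Since some triangles of K share an edge, K has a triangle $T_0$ that is not tight. A mod 2 sum of j tight triangles has $3j$ edges, and adding $T_0$ gives at least $3+j$ edges. Hence $T_0$ and the tight triangles are independent, so they form a basis of the cycle space and $\gamma=k+1$. The same edge counts show that K has no other triangles. Therefore $T_0$ shares edges with at least two tight triangles, say $T_1$ and $T_2$.

By fact 2, there is a shift that does not decrease $\Delta(T_1)$ and keeps the other tight triangles tight. Follow it until an edge vanishes. Before that moment $T_0$ cannot become tight, by lemma 3 applied to $T_0$ and $T_2$. So y remains feasible.

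Each step either removes an edge, or adds a tight triangle without losing one. Thus the first stage ends after $O(m^2)$ steps, and y is then safe by lemma 2.

In the second stage we preserve only safety. Each component now has at most one pair of triangles sharing an edge. Call them $T=xx'z$ and $T'=xx'z'$, where $u_z(T)\ge u_{z'}(T')$. No other triangle of the support uses any of their edges. Fix a lightest edge of T. Follow the alternating shift on the cycle $x,z,x',z'$, in a direction that does not increase this edge, until some edge vanishes.

The quantities $s(T)$, $u_z(T)$ and $u_{z'}(T')$ do not change. The triangle T stays safe because $\mu(T)$ never exceeds its initial value. The triangle T′ stays safe because

$$s(T')\ge u_z(T)\ge u_{z'}(T')\ge2\mu(T').\qquad\square$$

**Lemma 5:** The packing of lemma 4 can be converted into a safe packing of the same value, with no new support edges, in which every component of the support is of one of two kinds. Either it has exactly one cycle, of length at least five, or it has no cycles other than triangles.

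**Proof:** Let a component K have k triangles. They are edge-disjoint, so $\gamma\ge k$.

If $\gamma=k$, the triangles span the cycle space. Every cycle is then an edge-disjoint union of triangles, and so is a triangle.

If $\gamma>k\ge1$, fix a lightest edge e in each triangle T, and consider the function $s(T)-2y_e$. It is now nonnegative, and T is safe as long as it remains so. By fact 2, some shift decreases none of these k functions. Follow it until an edge vanishes.

If $k=0$, follow any shift until an edge vanishes. A shift exists when $\gamma\ge2$, and when $\gamma\le1$ the component is already of a required kind.

Every step removes an edge, so the process ends. □

The rest of the separation uses a simpler move.

**Definition:** To *raise T at v by* $\delta$ is to add $\delta$ to the two edges of T at v and subtract $\delta$ from the third edge. To *lower* T at v is to do the reverse. If T and T′ share the node v, a *transfer from T to T′ at v* lowers T and raises T′ by equal amounts. Finally, T is *light at v* if $u_v(T)\le w(v)/2$.

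Raising T at v adds $2\delta$ to $u_v(T)$ and leaves u unchanged at the other two nodes. Hence a transfer is a shift. Two observations will keep the packing safe.

* Lowering a safe triangle leaves it safe, since $s(T)$ grows by $2\delta$ and $\mu(T)$ grows by at most $\delta$.
* A triangle that is light at some node v is safe, since $s(T)\ge s_v(T)\ge u_v(T)\ge2\mu(T)$.

**Lemma 6:** In lemma 5 we may also require that each triangle of the support meets at most one other, and that no bridge of the support has both of its ends on triangles of the support.

**Proof:** We show that each of three configurations allows an edge to be removed safely. In each case we stop as soon as an edge vanishes. The triangles are edge-disjoint, so only those named are affected.

Suppose a node v lies on three triangles $T_1,T_2,T_3$, with $u_v(T_1)$ largest. Then $T_2$ is light at v. Transfer from $T_1$ to $T_2$ until $u_v(T_2)=w(v)/2$. Then transfer from $T_1$ to $T_3$. Since $T_2$ occupies half of $w(v)$, the triangle $T_3$ stays light at v.

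Suppose T shares a node v with $T_1$ and a different node v′ with $T_2$. If T is not light at v, transfer from T to $T_1$ at v until it is. Meanwhile $T_1$ is light at v. Then transfer from $T_2$ to T at v′. This does not change $u_v(T)$, so T stays light at v.

Suppose a bridge vv′ has v on T and v′ on T′. Lower T at v and T′ at v′, each by $\delta$, and add $2\delta$ to the bridge. This is a shift, and it only lowers triangles.

Removing edges preserves the conclusion of lemma 5. When none of the three configurations remains, the additional requirements hold. □

### 3.3. Accuracy of algorithm B

No value has been lost so far. We now bound the cost of breaking a triangle, taking unused weight into account.

**Lemma 7:** Given a packing and a triangle T, we can obtain a packing that vanishes on an edge of T, by changing only edges of T and adding no edge to the support. The loss L in value satisfies $L\le\mu(T)$, and either $L=0$ or

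$$5L\le y(T)+2\mu(T)-\sigma(T).$$

**Proof:** If an edge of T is already zero, do nothing. Otherwise, for a node v of T, let $\sigma_v$ be its unused weight and let e be the opposite edge. Set e to zero, and add the smaller of $\sigma_v$ and the old value $y_e$ to one edge of T at v. The result is a packing, and the loss is $\max[0,\,y_e-\sigma_v]$. Choose the v with least loss, so that $L\le\mu(T)$.

If $L>0$, the three possible losses sum to $y(T)-\sigma(T)$, so $3L\le y(T)-\sigma(T)$. Adding $2L\le2\mu(T)$ completes the proof. □

**Theorem 2:** Every feasible packing y can be converted in polynomial time into a forest packing of value at least $\frac45|y|$. Consequently, algorithm B finds in polynomial time a forest F with $\tau(F)\ge\frac45\Phi(G)$, and an execution of A′ with $\tau(S)\ge\frac45\Phi(G)$.

**Proof:** By lemma 2, the packing found in step 0 has value at least $\Phi(G)$. So the second sentence follows from the first and theorem 1.

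Apply lemmas 4, 5 and 6. In a component with a single cycle of length at least five, delete the lightest edge of the cycle. This loses at most one fifth of the value of the component.

In the other components all cycles are triangles. These fall into node-disjoint *groups*, each a single triangle or two triangles with one common node. The *territory* of a group consists of all support edges that touch its nodes. An edge of the territory that is not on a triangle of the group is a bridge, and by lemma 6 it touches no other group. So the territories are disjoint.

Fix a group, and let M be the total on its territory. It suffices to break its triangles, changing only their edges, with a loss of at most M/5. For each triangle T of the group, safety gives

$$y(T)+2\mu(T)-\sigma(T)\ \le\ y(T)+\mathrm{out}(T)\ \le\ M.\qquad(3)$$

If the group is a single triangle, lemma 7 finishes the argument.

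Suppose the group consists of T and T′, with common node v. Let $\alpha$ be the smaller value on the two edges of T at v, and let $\beta$ be the value on the third edge of T. Define $\alpha'$ and $\beta'$ in the same way for T′. Then

$$M\ge2\alpha+2\alpha'+\beta+\beta'.$$

Raise T and lower T′ at v by $\delta$. This gives a packing of the same value for

$$-\min[\alpha,\beta']\ \le\ \delta\ \le\ \min[\beta,\alpha'].$$

At each end of this interval one triangle has lost an edge, and lemma 7 breaks the other. Choose the end with the smaller loss L. There are three cases.

*Case 1: The same triangle, say T′, loses an edge at both ends.* The function $y(T)+2\mu(T)-\sigma(T)$ is concave in $\delta$, because $y(T)$ is affine, $\mu(T)$ is a minimum of affine functions, and $\sigma(T)$ is constant. So at one of the two ends it is no larger than at $\delta=0$. By (3) and lemma 7, $5L\le M$.

*Case 2: T′ loses an edge at the upper end, and T at the lower end.* The ends are $\delta=\alpha'$ and $\delta=-\alpha$. At the first, T has edges of values $\alpha+\alpha'$ and $\beta-\alpha'$. At the second, T′ has an edge of value $\beta'-\alpha$. Each of these values is at least L, so

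$$M\ge3(\alpha+\alpha')+(\beta-\alpha')+(\beta'-\alpha)\ge5L.$$

*Case 3: T loses an edge at the upper end, and T′ at the lower end.* The ends are $\delta=\beta$ and $\delta=-\beta'$. At the first, T′ has edges of values $\alpha'-\beta$ and $\beta+\beta'$. At the second, T has an edge of value $\alpha-\beta'$. So

$$M\ge2(\alpha'-\beta)+2(\alpha-\beta')+3(\beta+\beta')\ge7L.$$

All cycles are now broken, and at least four fifths of the value remains.

For the running time, note that $O(m^2)$ shifts are followed. Each can be taken to be an integer vector of polynomial bit length, since up to sign it solves a linear system whose coefficients involve only the graph and the weights. Each step length solves one linear equation. So each step adds only polynomially many bits to the common denominator of y. □

### 3.4. The Cornuéjols–Pulleyblank theorem and the limit of the method

Suppose every weight is 2. Cornuéjols and Pulleyblank [CP] proved that adding $y(T)\le2$ for every triangle produces a polytope whose vertices are integral and have no triangle in their support. For equal weights, this already gives a relaxation that can be rounded with a loss of one fifth. In our notation their constraint is $s_a+s_b+s_c\ge2$, while (∗) becomes the weaker $s_a+s_b+2s_c\ge2$.

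With unequal weights, constraints on individual triangles cannot always keep triangles out of an optimal solution. Take a triangle with weights 2, 1, 1, and attach a unit leaf to its heavy node. By lemma 1 the forest bound is 2. Putting 1 on the pendant edge and 1/2 on each edge of the triangle gives a feasible packing of value 5/2. On the triangle, this packing is the average of the forest packings $(1,1,0)$ and $(0,0,1)$. Together with theorem 2, the example proves the following.

**Corollary 1:** The worst ratio of $\Phi(G)$ to the maximum value of a feasible packing is exactly 4/5. It remains 4/5 if we add every linear inequality that is valid for the forest packings of G and involves only the edges of one cycle.

## 4. Restricted Weights

In this section we determine which sets of weights make the best forest problem easy. All the hardness results come from one construction.

Let J be a graph without isolated nodes, with positive integer edge weights $h(e)$. For each node v of J, let $A_v$ be the total weight of the edges at v, and choose an integer $B_v$ with $A_v/2\le B_v\le A_v$. Form G as follows. Each node v of J becomes a triangle $v,v',v''$ with weights $A_v,B_v,B_v$. Each edge e of J becomes a node of weight $h(e)$, adjacent to the two ends of e. For a set U of nodes of J, let $h[U]$ be the total weight of the edges of J that touch U.

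**Lemma 8:** $\displaystyle \Phi(G)=\sum_v A_v+\max_U\Big(h[U]-\sum_{v\in U}(A_v-B_v)\Big).$

**Proof:** Given a forest packing, let U be the set of nodes v for which $v'v''$ is in the support. If $v\notin U$, the triangle of v and the other edges at v carry at most $A_v$ in all. If $v\in U$, then $vv'$ or $vv''$ is zero, so the triangle carries at most $B_v$. The edges between U and the edge nodes carry at most $h[U]$. Summing gives the upper bound.

Conversely, let U be given. For $v\notin U$, put $A_v/2$ on each of $vv'$ and $vv''$. For $v\in U$, put $B_v$ on $v'v''$. For each edge e of J that touches U, put $h(e)$ on one edge from the node e to U. This is a forest packing of the required value. □

**Theorem 3:** Let W be a fixed, finite, nonempty set of positive integers, and restrict the node weights to W. If $W\subseteq\{a,2a\}$ for some a, then the best forest problem can be solved in polynomial time. Otherwise there is an $\epsilon>0$, depending on W, such that approximating it within a factor of $1-\epsilon$ is NP-hard.

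**Proof:** The polynomial case is proved in the appendix. For the other case, we use the fact that for some fixed $\eta>0$, it is NP-hard to estimate the size of a minimum node cover of a cubic graph within a factor of $1+\eta$ [AK].

Let J be cubic with N nodes, and let $\tau(J)$ be the size of its minimum node cover. Apply lemma 8 with $h=1$, $A_v=3$ and $B_v=2$. The minimum over U of $|U|$ plus the number of edges missed by U is $\tau(J)$. Hence

$$\Phi(G)=9N/2-\tau(J).$$

The graph G has $9N/2$ nodes, with weights 1, 2 and 3.

We next simulate these weights by those of W. Divide W by its greatest common divisor. Since W is not contained in any $\{a,2a\}$, its largest member is now at least 3. Call a positive integer x *available* if some rooted tree with weights in W reduces to its root, with remaining weight x, by applications of lemma 1 to non-root leaves.

Every member of W is available. If $x>x'$ are available, then so is $x-x'$: hang the tree for x′ from the root of the tree for x, reduce both trees, and apply lemma 1 once more. By Euclid's algorithm, 1 is available. Repeated subtraction from the largest member of W then shows that 2 and 3 are available.

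Replace each node of G by the root of a fixed tree for its weight. The new graph has weights in W, and its forest bound exceeds $\Phi(G)$ by a known amount that is $O(N)$. A forest within a factor of $1-\epsilon$ of the best therefore determines $\tau(J)$ up to an additive error of $O(\epsilon N)$. Since $\tau(J)\ge N/2$, this is NP-hard for small enough $\epsilon$. □

**Theorem 4:** With unrestricted positive integer weights, it is NP-hard to approximate the best forest problem within any fixed factor greater than 152/153.

**Proof:** Take an edge-weighted instance J of maximum cut, and double its weights so that they are even. Apply lemma 8 with $B_v=A_v/2$. The expression being maximized is then half the weight of the cut defined by U. So

$$\Phi(G)=\sum_vA_v+X,$$

where X is half the weight of a maximum cut. A maximum cut contains at least half of the total edge weight, so $\sum_vA_v\le8X$. A factor of $1-\epsilon$ for the best forest therefore estimates X within a factor of $1-9\epsilon$. Håstad [Ha] proved that estimating the maximum cut within any fixed factor above 16/17 is NP-hard. This applies whenever $\epsilon<1/153$. □

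To summarize, the choice of edges in algorithm A′ is free enough to match the bound of any forest in the graph. Making the best choice is a matching problem when the weights lie in $\{a,2a\}$, and is hard to approximate arbitrarily well for every other finite weight set. For all weights, four fifths of the best bound can be found in polynomial time. By corollary 1, a linear program with a better gap must use constraints that look beyond the edges of a single cycle.

## 5. Appendix: Weights one and two

We prove the polynomial case of theorem 3. After scaling, every weight is 1 or 2. The construction doubles some of the nodes, in the manner of Gallai's reduction of path packing to matching [G].

Replace each node v of weight 2 by two copies $v^1$ and $v^2$. For a node v of weight 1, let both $v^1$ and $v^2$ denote v itself. For each edge xz of G, include the edges $x^1z^1$ and $x^2z^2$, which coincide if both ends have weight 1. Call the resulting graph G″. We claim that $\Phi(G)$ equals the size of a maximum matching of G″.

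A matching of G″ projects to an integer packing of G whose value is the size of the matching. Consider a cycle in the support of this packing. Every node on it has weight 2, and its two cycle edges come from its two different copies. So the superscripts alternate around the cycle, and the cycle is even. The support is therefore bipartite, and theorem 1 turns it into a forest whose optimal cover weighs at least the size of the matching.

Conversely, take an integer packing of value $\Phi(G)$ on a best forest, and replace each edge e by $y_e$ parallel edges. This multigraph is bipartite and has maximum degree at most two, so its edges can be properly colored with the colors 1 and 2. Sending each edge xz of color i to $x^iz^i$ gives a matching of G″ of size $\Phi(G)$.

A best forest is thus obtained from one maximum matching computation [E]. □

## 6. References

[AK] Alimonti, P. and V. Kann, "Some APX-Completeness Results for Cubic Graphs", Theoretical Computer Science 237 (2000), 123-134.

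[AS] Ageev, A. and M. Sviridenko, "Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee", J. Combinatorial Optimization 8 (2004), 307-328.

[BE] Bar-Yehuda, R. and S. Even, "A Linear-Time Approximation Algorithm for the Weighted Vertex Cover Problem", J. Algorithms 2 (1981), 198-203.

[CP] Cornuéjols, G. and W. Pulleyblank, "A Matching Problem with Side Conditions", Discrete Mathematics 29 (1980), 135-159.

[E] Edmonds, J., "Paths, Trees, and Flowers", Canadian J. Mathematics 17 (1965), 449-467.

[FM] Fukunaga, T. and T. Maehara, "Computing a Tree Having a Small Vertex Cover", arXiv:1701.08897, 2017.

[FMV] Feige, U., V. Mirrokni and J. Vondrák, "Maximizing Non-Monotone Submodular Functions", SIAM J. Computing 40 (2011), 1133-1153.

[G] Gallai, T., "Maximum-Minimum Sätze und verallgemeinerte Faktoren von Graphen", Acta Math. Acad. Sci. Hungaricae 12 (1961), 131-173.

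[GP] Gusfield, D. and L. Pitt, "Understanding Approximations for Node Cover and Other Subset Selection Problems", Yale University, YALEU/DCS/TR-308, 1984.

[Ha] Håstad, J., "Some Optimal Inapproximability Results", J. ACM 48 (2001), 798-859.

[Ho] Hochbaum, D.S., "Approximation Algorithms for the Set Covering and Vertex Cover Problems", SIAM J. Computing 11 (1982), 555-556.

[KR] Khot, S. and O. Regev, "Vertex Cover Might Be Hard to Approximate to Within 2 − ε", J. Computer and System Sciences 74 (2008), 335-349.

[NT] Nemhauser, G.L. and L.E. Trotter, "Vertex Packings: Structural Properties and Algorithms", Mathematical Programming 8 (1975), 232-248.

[O] OpenAI, "The Factor-Two Hardness Threshold for Vertex Cover", preprint, github.com/openai/math, September 2026.

[Sc] Schrijver, A., *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[ST] Sæther, S.H. and J.A. Telle, "Between Treewidth and Clique-Width", Algorithmica 75 (2016), 218-253.
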